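# A short convergence proof for split equilibrium problems and fixed point problems of nonexpansive semigroups in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Arfat et al. (2020) proposed two extragradient algorithms for a split equilibrium problem constrained by two nonexpansive semigroups on closed convex subsets of real Hilbert spaces. We give one short, self-contained proof of their weak and strong convergence theorems. We keep their assumptions on the bifunctions and step sizes, and their assumption that a solution exists. An elementary inequality replaces the ergodic lemma of the original proof, and the equilibrium resolvent enters only through its definition. The averaging times need only be bounded away from zero, whereas the original argument needs them to tend to infinity. The printed condition that they tend to zero is a misprint: an example shows that both theorems fail under it.

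**MSC:** Primary 47H09; 47H20; 47J25; secondary 65K15

**Keywords:** Extragradient method; Split equilibrium problem; Nonexpansive semigroup; Shrinking projection method; Weak and strong convergence

## 1 Introduction

Many problems of nonlinear analysis ask for a point that is fixed by a whole family of nonexpansive mappings. When the family is a semigroup $\{T(t):t\ge0\}$, such points are the rest states of a dynamical system. They are commonly approximated through the means
$$\overline T_\tau x=\frac1\tau\int_0^\tau T(t)x\,dt .$$
Equilibrium problems [4, 10] give a common form to minimization problems, variational inequalities and Nash equilibria. In the split version [12, 15], two such problems are posed in different spaces and linked by a bounded linear operator.

The algorithms studied here have several sources. In 2008, Tran et al. [24] applied the extragradient step of Korpelevich [13] to equilibrium problems, and in 2013 Anh [1] combined it with a fixed point iteration. The step that passes between the two spaces goes back to Byrne [7], and the shrinking projections to Takahashi et al. [23]. In 2017, Dinh et al. [11] assembled these steps for a split equilibrium problem with two nonexpansive mappings. In 2020, Arfat et al. [2] replaced the mappings by means of two semigroups over intervals $[0,t_n]$ and $[0,s_n]$. Their main results are a weak and a strong convergence theorem [2, Theorems 3.1 and 4.1].

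The proof in [2] imports the extragradient estimate [1], the operator properties of the equilibrium resolvent [10], a comparison of resolvents with different parameters [12], and the ergodic lemma of Shimizu and Takahashi [18]. That lemma says that $\overline T_\tau x-T(h)\overline T_\tau x\to0$ as $\tau\to\infty$, uniformly in $x$ when the domain is bounded. It is the usual tool for iterations with such means; see also [9, 16]. General convergence frameworks [3, 8, 9] can shorten the bookkeeping, but their hypotheses must still be checked for the resolvents and the means.

We prove both theorems without importing any of these results. There are three simplifications.

1. No ergodic argument is used. If $q$ is a common fixed point of the semigroup, the triangle inequality and the expansion of one square give
$$\|x-T(h)x\|^2\le16\,\langle x-\overline T_\tau x,\,x-q\rangle\qquad(0\le h\le\tau/2).$$
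2. The resolvent is used only through the inequality that defines it. Its firm nonexpansiveness, its fixed point set and its dependence on the parameter play no role.
3. One lemma about an arbitrary sequence serves both algorithms. Each theorem then takes a few lines.

One hypothesis needs comment. Condition (C2) of [2] is printed as $\lim_{n\to0}t_n=0=\lim_{n\to0}s_n$. If this is read as $t_n,s_n\to0$, or is omitted, both theorems are false (Example 5.1). The use of the ergodic lemma in [2] shows that $t_n,s_n\to\infty$ is intended. We assume only $\liminf t_n>0$ and $\liminf s_n>0$. This covers the intended statements and also allows constant averaging times.

The closest earlier proof is that of Dinh et al. [11]. The three distance estimates in Lemma 3.1 and the Cauchy argument in Theorem 4.1 appear there for single mappings, and we derive them in full. We also reprove the classical arguments of Minty [14], Browder [5] and Opial [17]. Applying Minty's argument to the resolvent inequality is standard; see [10, 22] and, recently, [20, Lemma 2.3]. Deriving weak and strong convergence from one property of cluster points follows Bauschke and Combettes [3] and Chancelier [9]. We know of no earlier statement of the inequality in item 1. Its qualitative precursors are Bruck's lemma on fixed points of convex combinations [6] and Suzuki's use of means over a fixed interval in an implicit iteration [21].

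Section 2 states the assumptions and proves two short lemmas. Sections 3 and 4 treat weak and strong convergence, and Section 5 gives the example.

## 2 Preliminaries

All Hilbert spaces are real. Strong and weak convergence are written $\to$ and $\rightharpoonup$. A weak cluster point of a sequence is the weak limit of a subsequence. We repeatedly use the identity
$$2\langle x-y,x-z\rangle=\|x-y\|^2+\|x-z\|^2-\|y-z\|^2.\tag{1}$$

Let $K$ be a nonempty closed convex set, let $\varphi:K\to\mathbb R$ be convex, and let $m$ minimize $\varphi+\frac12\|\cdot-x\|^2$ over $K$. Compare the values at $m$ and $m+\theta(y-m)$, divide by $\theta$ and let $\theta\downarrow0$. This gives
$$\langle m-x,m-y\rangle\le\varphi(y)-\varphi(m)\qquad(y\in K).\tag{2}$$
For $\varphi=0$ the minimizer is the metric projection $P_Kx$, and (1) turns (2) into
$$\|P_Kx-x\|^2+\|P_Kx-y\|^2\le\|x-y\|^2\qquad(y\in K).\tag{3}$$

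A *nonexpansive semigroup* on $K$ is a family $\mathcal T=\{T(t):t\ge0\}$ of nonexpansive self-mappings of $K$ such that $T(0)=I$, $T(s+t)=T(s)T(t)$, and each orbit $t\mapsto T(t)x$ is continuous. Its set of common fixed points is $\operatorname{Fix}(\mathcal T)$. Averaging $\|T(t)x-q\|\le\|x-q\|$ over $[0,\tau]$ gives
$$\|\overline T_\tau x-q\|\le\|x-q\|\qquad(x\in K,\ q\in\operatorname{Fix}(\mathcal T),\ \tau>0).\tag{4}$$

Throughout, $C\subseteq H_1$ and $Q\subseteq H_2$ are nonempty closed convex subsets of Hilbert spaces, and $A:H_1\to H_2$ is a bounded linear operator with adjoint $A^*$. The families $\mathcal T=\{T(t)\}$ and $\mathcal S=\{S(s)\}$ are nonexpansive semigroups on $C$ and $Q$, with means $\overline T_\tau$ and $\overline S_\tau$. For bifunctions $F:C\times C\to\mathbb R$ and $G:Q\times Q\to\mathbb R$, put
$$\operatorname{EP}(C,F)=\{x\in C:F(x,y)\ge0\text{ for all }y\in C\},$$
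and define $\operatorname{EP}(Q,G)$ in the same way. The problem is to find a point of
$$\Gamma=\{q\in\operatorname{EP}(C,F)\cap\operatorname{Fix}(\mathcal T):Aq\in\operatorname{EP}(Q,G)\cap\operatorname{Fix}(\mathcal S)\}.$$

We assume that, for all $u,v,w\in Q$:

- (A1) $G(u,u)=0$;
- (A2) $G(u,v)+G(v,u)\le0$;
- (A3) $\limsup_{\theta\downarrow0}G(u+\theta(w-u),v)\le G(u,v)$;
- (A4) $G(u,\cdot)$ is convex and lower semicontinuous.

We also assume that there are $c_1,c_2>0$ such that, for all $x,y,z\in C$:

- (B1) $F(x,x)=0$;
- (B2) $F(y,q)\le0$ for every $q\in\operatorname{EP}(C,F)$;
- (B3) $F(x_n,y_n)\to F(x,y)$ whenever $x_n\rightharpoonup x$ and $y_n\rightharpoonup y$ in $C$;
- (B4) $F(x,\cdot)$ is convex;
- (B5) $F(x,z)-F(x,y)-F(y,z)\le c_1\|x-y\|^2+c_2\|y-z\|^2$.

These are the assumptions of [2], without the subdifferentiability of $F(x,\cdot)$, which we do not need. Condition (B5) is the standard Lipschitz-type condition of [1, 11]; in [2] its term $F(y,z)$ is misprinted as $F(y,x)$. Closedness and convexity of $C$ and $Q$ enter [2] through the definitions of $P_C$ and of the resolvent.

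For $r>0$ and $\omega\in H_2$, the *resolvent* $T_r^G\omega$ is the point $u\in Q$ that satisfies
$$\langle u-\omega,u-v\rangle\le rG(u,v)\qquad(v\in Q).\tag{5}$$

The first lemma is Minty's argument.

**Lemma 2.1** *Let $G$ satisfy (A1), (A3) and (A4), and let $u\in Q$. If $G(v,u)\le0$ for all $v\in Q$, then $u\in\operatorname{EP}(Q,G)$.*

*Proof* For $v\in Q$ and $0<\theta<1$, put $v_\theta=u+\theta(v-u)$. Then
$$0=G(v_\theta,v_\theta)\le(1-\theta)G(v_\theta,u)+\theta G(v_\theta,v)\le\theta G(v_\theta,v).$$
Thus $G(v_\theta,v)\ge0$, and (A3) gives $G(u,v)\ge0$. □

The second lemma replaces the ergodic lemma.

**Lemma 2.2** *Let $\mathcal T$ be a nonexpansive semigroup on a closed convex subset $K$ of a Hilbert space, and let $q\in\operatorname{Fix}(\mathcal T)$.*

(i) *If $x\in K$, $\tau>0$ and $0\le h\le\tau/2$, then $\|x-T(h)x\|^2\le16\langle x-\overline T_\tau x,x-q\rangle$.*

(ii) *If $p_n\rightharpoonup p$ in $K$, $\liminf\tau_n>0$ and $p_n-\overline T_{\tau_n}p_n\to0$, then $p\in\operatorname{Fix}(\mathcal T)$.*

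*Proof* (i) Put $d(t)=\|x-T(t)x\|$. Since $\|T(t)x-q\|\le\|x-q\|$, identity (1) gives $d(t)^2\le2\langle x-T(t)x,x-q\rangle$. Also
$$d(h)\le\|x-T(h+t)x\|+\|T(h)T(t)x-T(h)x\|\le d(h+t)+d(t).$$
Hence $d(h)^2\le2d(h+t)^2+2d(t)^2$. Integrating over $0\le t\le\tau/2$, we obtain
$$\frac\tau2\,d(h)^2\le4\int_0^\tau d(t)^2\,dt\le8\tau\,\langle x-\overline T_\tau x,x-q\rangle.$$

(ii) Let $0<2h<\liminf\tau_n$, and put $g_n=p_n-T(h)p_n$ and $g=p-T(h)p$. The sequence $\{p_n\}$ is bounded, so $g_n\to0$ by (i). Nonexpansiveness of $T(h)$ says that $\|(p_n-p)-(g_n-g)\|\le\|p_n-p\|$. Squaring gives
$$\|g_n-g\|^2\le2\langle p_n-p,g_n-g\rangle\to0.\tag{6}$$
Thus $g=0$, that is, $T(h)p=p$ for all small $h>0$. Since $T(t)=T(t/k)^k$ for every integer $k\ge1$, each $T(t)$ fixes $p$. □

## 3 Weak convergence results

The first method of [2] is the following.

**Algorithm 3.1** Choose $x_1\in C$. Given $x_n$, compute
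$$
\begin{aligned}
y_n&=\arg\min\{\lambda_nF(x_n,y)+\tfrac12\|y-x_n\|^2:y\in C\},\\
z_n&=\arg\min\{\lambda_nF(y_n,z)+\tfrac12\|z-x_n\|^2:z\in C\},\\
v_n&=(1-\alpha_n)z_n+\alpha_n\bar z_n,\quad\text{where }\bar z_n=\overline T_{t_n}z_n,\\
u_n&=T^G_{r_n}Av_n,\\
w_n&=P_C\big(v_n+\xi A^*(\bar u_n-Av_n)\big),\quad\text{where }\bar u_n=\overline S_{s_n}u_n,
\end{aligned}\tag{7}
$$
and set $x_{n+1}=w_n$.

These steps are well defined (see Remark 3.1). The control conditions are:

- (C1) $0<a\le\lambda_n\le b<\min\{\frac1{2c_1},\frac1{2c_2}\}$ for some constants $a,b$;
- (C2) $\varepsilon\le\alpha_n\le1-\varepsilon$ for some $\varepsilon>0$, and each of the positive sequences $\{r_n\}$, $\{t_n\}$, $\{s_n\}$ has a positive, possibly infinite, lower limit;
- (C3) $\xi>0$ and $\xi\|A\|^2<1$.

The next lemma assumes no relation between $x_n$ and $x_{n+1}$, so it will also apply in Section 4.

**Lemma 3.1** *Assume (A1)–(A4), (B1)–(B5) and (C1)–(C3), and let $q\in\Gamma$. Let $\{x_n\}$ be any sequence in $C$, and define $y_n,z_n,v_n,u_n,w_n$ by (7).*

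(i) *For every $n$, $\|w_n-q\|\le\|v_n-q\|\le\|x_n-q\|$.*

(ii) *If $\|x_n-q\|^2-\|w_n-q\|^2\to0$, then $y_n-x_n\to0$, $z_n-x_n\to0$ and $u_n-Ax_n\to0$, and every weak cluster point of $\{x_n\}$ lies in $\Gamma$.*

*Proof* By (2), (5) and (A2), for all $y\in C$ and $v\in Q$,
$$\langle y_n-x_n,y_n-y\rangle\le\lambda_n[F(x_n,y)-F(x_n,y_n)],\tag{8}$$
$$\langle z_n-x_n,z_n-y\rangle\le\lambda_n[F(y_n,y)-F(y_n,z_n)],\tag{9}$$
$$\langle u_n-Av_n,u_n-v\rangle\le-r_nG(v,u_n).\tag{10}$$

*Step 1. Proof of (i).* Add (8) with $y=z_n$ to (9) with $y=q$. By (B2), (B5) and (C1), the right side is at most $bc_1\|x_n-y_n\|^2+bc_2\|y_n-z_n\|^2$. Expanding the left side by (1), we get
$$\|z_n-q\|^2\le\|x_n-q\|^2-(1-2bc_1)\|x_n-y_n\|^2-(1-2bc_2)\|y_n-z_n\|^2.\tag{11}$$

By (1) and (4), $2\langle z_n-\bar z_n,z_n-q\rangle\ge\|z_n-\bar z_n\|^2$. Therefore
$$\|v_n-q\|^2=\|z_n-q-\alpha_n(z_n-\bar z_n)\|^2\le\|z_n-q\|^2-\alpha_n(1-\alpha_n)\|z_n-\bar z_n\|^2.\tag{12}$$

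For $v=Aq$ the right side of (10) is nonpositive. With (4) and (1) this yields
$$\|\bar u_n-Aq\|^2\le\|u_n-Aq\|^2\le\|Av_n-Aq\|^2-\|Av_n-u_n\|^2 .$$
By (1) again, $2\langle Av_n-\bar u_n,Av_n-Aq\rangle\ge\|Av_n-\bar u_n\|^2+\|Av_n-u_n\|^2$. Hence, by (3),
$$
\begin{aligned}
\|w_n-q\|^2&\le\|v_n-q-\xi A^*(Av_n-\bar u_n)\|^2\\
&\le\|v_n-q\|^2-\xi(1-\xi\|A\|^2)\|Av_n-\bar u_n\|^2-\xi\|Av_n-u_n\|^2.
\end{aligned}\tag{13}
$$
By (C1)–(C3), the coefficients of the five subtracted squares in (11)–(13) are bounded below by a positive constant. This proves (i).

*Step 2. Proof of (ii).* Adding (11)–(13) shows that all five squares tend to zero. Since $v_n-z_n=\alpha_n(\bar z_n-z_n)$, each of $y_n,z_n,\bar z_n,v_n$ differs from $x_n$ by a sequence tending to zero in norm. Likewise, $u_n-Ax_n\to0$ and $\bar u_n-Ax_n\to0$.

Pass to a subsequence along which $x_n\rightharpoonup p$. Then $y_n,z_n\rightharpoonup p$ and $u_n\rightharpoonup Ap$. Closed convex sets are weakly closed, so $p\in C$ and $Ap\in Q$. We check the conditions that define $\Gamma$.

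- Lemma 2.2(ii), applied to $\{z_n\}$ and $\{u_n\}$, gives $p\in\operatorname{Fix}(\mathcal T)$ and $Ap\in\operatorname{Fix}(\mathcal S)$.
- Divide (8) by $\lambda_n\ge a$. The left side tends to zero, so (B3) and (B1) give $F(p,y)\ge F(p,p)=0$ for all $y\in C$.
- Divide (10) by $r_n$. The left side tends to zero, and $G(v,\cdot)$ is weakly lower semicontinuous by (A4). Hence $G(v,Ap)\le0$ for all $v\in Q$, and Lemma 2.1 gives $Ap\in\operatorname{EP}(Q,G)$.

Thus $p\in\Gamma$. □

**Theorem 3.1** *Let $C,Q,A,\mathcal T,\mathcal S$ be as in Section 2. Assume (A1)–(A4), (B1)–(B5), (C1)–(C3) and $\Gamma\ne\emptyset$. Then the sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ of Algorithm 3.1 converge weakly to one point $p\in\Gamma$, and $u_n\rightharpoonup Ap$.*

*Proof* Since $x_{n+1}=w_n$, Lemma 3.1(i) shows that $\|x_n-q\|$ is nonincreasing, and hence convergent, for every $q\in\Gamma$. So $\{x_n\}$ is bounded and Lemma 3.1(ii) applies. If $p$ and $p'$ are weak cluster points, both lie in $\Gamma$, and therefore
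$$2\langle x_n,p-p'\rangle=\|x_n-p'\|^2-\|x_n-p\|^2+\|p\|^2-\|p'\|^2$$
converges. Taking the limit along the two subsequences gives $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, so $p=p'$. Hence $x_n\rightharpoonup p\in\Gamma$, and Lemma 3.1(ii) gives the other limits. □

The case of single mappings, treated in [11] and [2, Corollary 3.1], follows by the same proof.

**Corollary 3.1** *Let $T:C\to C$ and $S:Q\to Q$ be nonexpansive. Put $\bar z_n=Tz_n$ and $\bar u_n=Su_n$ in (7), and use $\operatorname{Fix}(T)$ and $\operatorname{Fix}(S)$ in the definition of $\Gamma$. With the other assumptions unchanged, Lemma 3.1 and Theorem 3.1 remain true.*

*Proof* The means were used only through (4) and Lemma 2.2(ii). For a single mapping, the analogue of (4) is immediate, and the analogue of Lemma 2.2(ii) is the calculation (6). □

*Remark 3.1* The statement of Algorithm 3.1 presupposes that its steps can be carried out. This is classical [4, 10] and separate from the convergence proof. We include an argument so that no lemma of [2] is assumed.

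The points $y_n$ and $z_n$ exist uniquely because they minimize continuous strongly convex functions on $C$. To solve (5), consider the sets
$$K_v=\{u\in Q:rG(v,u)+\langle u-\omega,u-v\rangle\le0\}\qquad(v\in Q).$$
They are closed and convex, and they are bounded because $G(v,\cdot)$ has a continuous affine minorant. Thus they are weakly compact. Given $v^1,\dots,v^k\in Q$ and probability vectors $\mu,\nu\in\mathbb R^k$, put $v^\mu=\sum_j\mu_jv^j$ and
$$\Phi(\mu,\nu)=r\sum_{i,j}\nu_i\mu_jG(v^i,v^j)+\langle v^\mu-\omega,v^\mu-v^\nu\rangle .$$
This function is continuous, convex in $\mu$ and affine in $\nu$. For such a function on a product of simplices, the minimax theorem [19] gives $\min_\mu\max_\nu\Phi=\max_\nu\min_\mu\Phi$. This value is nonpositive, since $\Phi(\nu,\nu)\le0$ by (A2). For a minimizing $\mu$, (A4) then puts $v^\mu$ in every $K_{v^i}$. By compactness, some $u$ lies in all the sets $K_v$. Lemma 2.1, applied to $(v,v')\mapsto rG(v,v')+\langle u-\omega,v'-v\rangle$, shows that $u$ solves (5). If $u'$ is another solution, then $\|u-u'\|^2\le r[G(u,u')+G(u',u)]\le0$.

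## 4 Strong convergence results

The second method of [2] changes only the choice of $x_{n+1}$.

**Algorithm 4.1** Choose $x_1\in C_1=C$. Given $x_n$ and $C_n$, compute $y_n,z_n,v_n,u_n,w_n$ by (7), and set
$$C_{n+1}=\{x\in C_n:\|w_n-x\|\le\|v_n-x\|\le\|x_n-x\|\},\qquad x_{n+1}=P_{C_{n+1}}x_1 .$$

**Theorem 4.1** *Under the assumptions of Theorem 3.1, Algorithm 4.1 is well defined. Its sequences $\{x_n\}$, $\{y_n\}$ and $\{z_n\}$ converge strongly to the unique point $p$ of $\Gamma$ nearest to $x_1$, and $u_n\to Ap$.*

*Proof* After squaring, the two inequalities that define $C_{n+1}$ are affine in $x$. By Lemma 3.1(i), they hold on $\Gamma$. By induction, each $C_n$ is closed and convex and contains $\Gamma$, so $x_n=P_{C_n}x_1$ is defined. By (3),
$$\|x_n-x_1\|^2+\|x_n-y\|^2\le\|y-x_1\|^2\qquad(y\in C_n).\tag{14}$$
Taking $y\in\Gamma$ shows that $\|x_n-x_1\|$ is bounded. Taking $y=x_m$ with $m\ge n$ gives
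$$\|x_m-x_n\|^2\le\|x_m-x_1\|^2-\|x_n-x_1\|^2 .$$
So $\|x_n-x_1\|$ is nondecreasing and convergent, and $\{x_n\}$ is a Cauchy sequence.

Its limit $p$ lies in every $C_{n+1}$, whence $\|w_n-p\|\le\|x_n-p\|\to0$. Thus $x_n$ and $w_n$ have the same limit, and Lemma 3.1(ii) applies. It gives $p\in\Gamma$, $y_n\to p$, $z_n\to p$ and $u_n\to Ap$. Finally, letting $n\to\infty$ in (14) shows that $\|p-x_1\|<\|y-x_1\|$ for every other $y\in\Gamma$. □

This proof uses the steps (7) only through Lemma 3.1, so it also gives the following result; compare [11] and [2, Corollary 4.1].

**Corollary 4.1** *Theorem 4.1 remains true for two nonexpansive mappings, with the changes described in Corollary 3.1.*

The results in [2] for the classical equilibrium problem (Theorems 3.2 and 4.2, Corollaries 3.2 and 4.2) are the special case $H_1=H_2$, $C=Q$, $A=I$.

## 5 Numerical example

The following example can be computed exactly. It shows that the lower bound on the averaging times in (C2) cannot simply be dropped.

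*Example 5.1* Let $H_1=H_2=C=Q=\mathbb R$, $A=I$, $F=G=0$, $T(t)x=e^{-t}x$ and $S(s)=I$. The assumptions of Section 2 hold with $c_1=c_2=1$, and $\Gamma=\{0\}$. Take $x_1=1$, $\lambda_n=\frac14$, $\alpha_n=\xi=\frac12$, $r_n=1$ and $s_n=t_n$. Then (7) gives $y_n=z_n=x_n$ and $w_n=u_n=v_n=(1-\beta_n)x_n$, where
$$\beta_n=\frac1{2t_n}\int_0^{t_n}(1-e^{-t})\,dt,\qquad0<\beta_n<\min\Big\{\frac12,\frac{t_n}4\Big\}.$$
Algorithm 3.1 becomes $x_{n+1}=(1-\beta_n)x_n$. In Algorithm 4.1, induction gives $C_{n+1}=(-\infty,\frac12(x_n+v_n)]$ and $x_{n+1}=(1-\beta_n/2)x_n$.

If $t_n=1$, then $\beta_n=1/(2e)$. The two sequences converge to $0$ geometrically, with ratios about $0.816$ and $0.908$. Theorems 3.1 and 4.1 cover this choice, although $t_n\not\to\infty$.

If $t_n=2^{-n}$, then $\sum_n\beta_n\le\frac14$. For both algorithms,
$$x_n\ge\prod_{k<n}(1-\beta_k)\ge1-\sum_{k<n}\beta_k\ge\frac34 .$$
Neither sequence converges to a point of $\Gamma$. Thus both theorems fail if the condition on the averaging times is replaced by $t_n,s_n\to0$.

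## 6 Conclusion

Under (A1)–(A4), (B1)–(B5), (C1)–(C3) and $\Gamma\neq\emptyset$, both convergence theorems of Arfat et al. follow from Lemma 3.1. The semigroups are handled by the elementary inequality of Lemma 2.2, and the resolvent by its defining inequality. The averaging times need only stay bounded away from zero, and the shrinking projection method converges to the solution nearest to its starting point.
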